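# How Far Can a Projected Linear Equation Fall Behind Least Squares?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear fixed point equation can be solved approximately on a $k$-dimensional subspace by projecting the equation or by minimizing the equation error. Each method has a known tight error bound, and we ask how much one bound constrains the other. We answer this for symmetric positive definite problems, which include discounted policy evaluation on reversible Markov chains. Suppose least squares is within a factor $\beta>1$ of the best approximation for every right-hand side. Then the largest possible factor for the projected equation is $\kappa^{a(\beta)}$ up to a logarithm, where $\kappa$ is the condition number, and $\gamma(\beta)^k$ up to a constant. We find both $a(\beta)\in(0,1/2)$ and $\gamma(\beta)>1$ in closed form, in terms of theta functions. In particular, the projected equation can be arbitrarily bad on a subspace where least squares is arbitrarily close to optimal.

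*Key words:* projected linear equations; least squares; error bounds; Galerkin methods; temporal difference methods; conformal mapping

## 1. Introduction.

Let $x^*$ solve $x=Ax+b$, where $A$ is an $n\times n$ matrix and $L=I-A$ is invertible. Let $S$ be a subspace of $\Re^n$ of dimension $k$, $1\le k<n$, and let $\Pi$ be the projection on $S$ in a weighted Euclidean norm $\|\cdot\|_\xi$. Two standard approximations of $x^*$ are given by

$$\bar x=\Pi(A\bar x+b),\qquad \tilde x=\arg\min_{x\in S}\|x-Ax-b\|_\xi. \tag{1}$$

The first is the projected equation, or Galerkin, approximation, and the second is the least squares approximation. In Markov decision processes (MDP), $A=\alpha P$ for a transition matrix $P$ and a discount factor $\alpha$. Then $\bar x$ is the TD(0) solution and $\tilde x$ is the Bellman residual minimizer.

Let $\mathscr B$ and $\tilde{\mathscr B}$ be the smallest constants such that, for all $b$,

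$$\|x^*-\bar x\|_\xi\le \mathscr B\,\|x^*-\Pi x^*\|_\xi,\qquad \|x^*-\tilde x\|_\xi\le \tilde{\mathscr B}\,\|x^*-\Pi x^*\|_\xi .$$

Yu and Bertsekas [18, Theorem 2.2 and Proposition 3.3] expressed both of these *amplification ratios* exactly, through spectral radii of $k\times k$ matrices. Their two formulas are built from overlapping data, which suggests a question: if $\tilde{\mathscr B}$ is small, how large can $\mathscr B$ be for the same $A$, $\xi$, and $S$?

For general $A$, one can have $\tilde{\mathscr B}=1$ with $\mathscr B$ arbitrarily large (§3). We therefore consider *symmetric problems*: triples $(A,\xi,S)$ for which $\Xi L$ is symmetric positive definite, where $\Xi=\mathrm{diag}(\xi)$. This is the classical setting of the Galerkin method. It covers $A=\alpha P$ when $\alpha<1$ and $P$ is reversible with invariant distribution $\xi$. We write $\kappa$ for the ratio of the largest to the smallest eigenvalue of $L$.

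For symmetric problems, the simple comparisons favor the projected equation. The Kantorovich inequality (see Horn and Johnson [5]) gives the sharp bounds

$$\mathscr B\le \frac{\kappa+1}{2\sqrt\kappa},\qquad \tilde{\mathscr B}\le\frac{\kappa^2+1}{2\kappa}. \tag{2}$$

Moreover, $\tilde{\mathscr B}=1$ implies $\mathscr B=1$, and $\mathscr B\le\tilde{\mathscr B}$ when $k=1$ (§3). One might expect $\mathscr B$ to be bounded by some function of $\tilde{\mathscr B}$. We show that it is not, and we determine what holds instead. The condition $\tilde{\mathscr B}\le\beta$ lowers the exponent $1/2$ in the first bound of (2) to an explicit number $a(\beta)>0$, and no further. We also find the exact rate at which $\mathscr B$ can grow with $k$.

The closest earlier work is that of Scherrer [12]. He identified both approximations as oblique projections, rederived the formulas of [18], and compared the methods by examples and simulation. His example of unbounded TD(0) error uses weights that are not invariant, so that the projected equation can become singular. This cannot happen in a symmetric problem. Mou et al. [8] and Amortila et al. [1] studied the optimal approximation factors of estimators with limited information about the model. Exact constants for a single Petrov–Galerkin method are given by Xu and Zikatanov [17]; see also Carstensen [2]. Cullum and Greenbaum [4] related the residuals of Galerkin and norm-minimizing methods on Krylov subspaces generated by one right-hand side. To our knowledge, the dependence of $\mathscr B$ on $\tilde{\mathscr B}$ for general subspaces has not been determined before.

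The theorems are stated and proved in §2. Section 3 contains three elementary comparisons that complement them, and §4 shows that the extremal behavior occurs in MDP.

## 2. Main results.

Fix $\beta>1$ and define

$$h=\operatorname{arccosh}\beta,\qquad q=e^{-2h},\qquad r=\left(\frac{\sum_{j\in\mathbb Z}q^{(j+1/2)^2}}{\sum_{j\in\mathbb Z}q^{j^2}}\right)^{2}.$$

Thus $r\in(0,1)$ is the elliptic modulus with nome $q$. Let

$$s=\frac2\pi\arctan\sqrt r,\qquad a(\beta)=\frac12-s,\qquad \gamma(\beta)=\frac1r. \tag{3}$$

**Theorem 2.1.** *(a) Every symmetric problem with $\tilde{\mathscr B}\le\beta$ satisfies*

$$\mathscr B\le\beta\,(3+\ln\kappa)\,\kappa^{a(\beta)} .$$

*(b) There is a constant $C$, depending only on $\beta$, such that for every sufficiently large $\bar\kappa$, some symmetric problem has*

$$\kappa\le\bar\kappa,\qquad \tilde{\mathscr B}=\beta,\qquad \mathscr B\ge \frac{\bar\kappa^{a(\beta)}}{C\ln\bar\kappa}.$$

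Part (a) does not involve the dimensions. The next theorem does not involve the condition number.

**Theorem 2.2.** *(a) Every symmetric problem with $\tilde{\mathscr B}\le\beta$ satisfies*

$$\mathscr B\le \frac{10\beta}{\beta-1}\,\gamma(\beta)^k .$$

*(b) For every $k\ge1$, some symmetric problem with $n=3k$ has $\tilde{\mathscr B}=\beta$ and $\mathscr B\ge\gamma(\beta)^k$.*

Some rounded values are as follows.

| $\beta$ | 1.1 | 1.5 | 2 | 10 | 100 |
|---|---|---|---|---|---|
| $a(\beta)$ | $1.9\times10^{-5}$ | 0.0076 | 0.030 | 0.23 | 0.41 |
| $\gamma(\beta)$ | 1.0001 | 1.049 | 1.21 | 5.04 | 50.0 |

As $\beta\to\infty$, we have $a(\beta)\to1/2$ and $\gamma(\beta)\sim\beta/2$. As $\beta\downarrow1$, Jacobi's imaginary transformation gives

$$a(\beta)\sim\frac4\pi e^{-\pi^2/(2h)},\qquad \gamma(\beta)-1\sim 8e^{-\pi^2/(2h)} .$$

So $\mathscr B$ is unbounded for every $\beta>1$, but its growth exponents are extremely small when $\beta$ is near 1.

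The idea behind both theorems is that the condition $\tilde{\mathscr B}\le\beta$ confines the numerical range of a certain $k\times k$ matrix to the closure of the ellipse

$$E_\beta=\{p\in\mathbb C:\ |p|+|p-1|<\beta\}.$$

Positivity of $L$ places the eigenvalues of this matrix at or beyond the focus $1$. A large value of $\mathscr B$ requires its resolvent to be large at the other focus, $0$. The number $r$ is the pseudohyperbolic distance between the two foci.

### 2.1. Proofs of the upper bounds.

We need three lemmas. A prime denotes transposition, a star on a matrix or on the vector $v$ denotes conjugate transposition, and $\|\cdot\|$ is the unweighted Euclidean norm. We write $\mathbb D$ for the open unit disk and put $c=1/\beta$.

Let the columns of $\Phi$ be a basis of $S$, and let $M_j=\Phi'\Xi L^j\Phi$. These matrices are symmetric positive definite. The conditions (1) give $\bar x=Q_1x^*$ and $\tilde x=Q_2x^*$, where

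$$Q_j=\Phi M_j^{-1}(L^j\Phi)'\Xi$$

is an oblique projection on $S$. Since $I-Q_j=(I-Q_j)(I-\Pi)$, the amplification ratios are the norms $\|I-Q_j\|_\xi$, which equal $\|Q_j\|_\xi$ (Szyld [14]). The matrices $\Phi M_0^{-1/2}$ and $L^j\Phi M_{2j}^{-1/2}$ have $\xi$-orthonormal columns. We thus recover the formulas of [18] and [12] in the form

$$\mathscr B=\|M_0^{1/2}M_1^{-1}M_2^{1/2}\|,\qquad \tilde{\mathscr B}=\|M_0^{1/2}M_2^{-1}M_4^{1/2}\|. \tag{4}$$

For square matrices $F,G$ of equal size, including scalars, define

$$\Gamma(F,G)=\begin{pmatrix}I&F^*&cI\\F&I&G^*\\cI&G&I\end{pmatrix},\qquad \Delta(F,G)=\begin{pmatrix}F&\sqrt c\,I\\ \sqrt c\,I&G\end{pmatrix}.$$

Given real symmetric $k\times k$ matrices $X\succ0$, $U$, and $W$, we write $\kappa_X$ for the condition number of $X$, and

$$U_+=X^{1/2}UX^{-1/2},\qquad W_+=X^{1/2}WX^{-1/2}.$$

**Lemma 2.1.** *For a symmetric problem with $\tilde{\mathscr B}\le\beta$, there are real symmetric positive definite $k\times k$ matrices $X,U,W$ such that*

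$$\Gamma(U_+,W_+)\succeq0,\qquad \Delta(U,W)\succeq0,\qquad \kappa_X\le\kappa,\qquad \mathscr B=\|U_+^{-1}\|.$$

*Proof.* Choose $\Phi$ so that $M_2=I$, and set

$$X=M_0^{1/2},\qquad U=X^{-1/2}M_1X^{-1/2},\qquad W=cX^{1/2}M_3X^{1/2}.$$

Then $U_+=M_1X^{-1}$ and $W_+=cXM_3$. Equation (4) gives $\mathscr B=\|U_+^{-1}\|$ and $c^2XM_4X\preceq I$. Since $\|Xy\|=\|\Phi y\|_\xi$ and $\|y\|=\|L\Phi y\|_\xi$, we have $\kappa_X\le\kappa$.

The Gram matrix of $[\,\Phi X^{-1},\ L\Phi,\ cL^2\Phi X\,]$ in the $\xi$ inner product is $\Gamma(U_+,W_+)$ with its last diagonal block replaced by $c^2XM_4X$. Hence $\Gamma(U_+,W_+)\succeq0$. Finally, $\Delta(U,W)$ is the Gram matrix of $[\,L^{1/2}\Phi X^{-1/2},\ \sqrt c\,L^{3/2}\Phi X^{1/2}\,]$. □

**Lemma 2.2.** *If $\Gamma(F,G)\succeq0$, then $\|F\|\le1$, $\|G\|\le1$, and $\beta v^*FGv\in\bar E_\beta$ for every complex unit vector $v$. Conversely, if scalars $u,w$ satisfy $|u|=|w|$ and $\beta uw\in\bar E_\beta$, then $\Gamma(u,w)\succeq0$.*

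*Proof.* The norm bounds follow from the $2\times2$ principal block submatrices. By taking the Schur complement of the first and third blocks, we see that $\Gamma(F,G)\succeq0$ if and only if

$$\|F^*v\|^2+\|Gv\|^2-2c\operatorname{Re}(v^*FGv)\le1-c^2$$

for all unit vectors $v$. Let $p=\beta v^*FGv$. The first two terms sum to at least $2c|p|$, with equality for scalars of equal modulus. The inequality therefore implies, and in that scalar case is equivalent to,

$$2\beta|p|-2\operatorname{Re}p\le\beta^2-1.$$

This is the description of $\bar E_\beta$ in polar coordinates about the focus $0$. □

The next lemma is a form of Schwarz's conformal map of an ellipse (see Nehari [9]). The facts used about elliptic functions are in Whittaker and Watson [16, Chapter 22].

**Lemma 2.3.** *There is a conformal map $\varphi$ of $E_\beta$ onto $\mathbb D$, real and increasing on the real axis, with $\varphi(1)=0$ and $\varphi(0)=-r$. Both $\varphi$ and its inverse $p_0$ extend analytically across the boundary, and*

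$$p_0(-x)\ge1-x/r,\qquad 0\le x\le r. \tag{5}$$

*Proof.* Let $\operatorname{sn}$ have modulus $r$ and quarter periods $K,K'$, so that $\pi K'/K=2h$. Since $|\cos\theta|^2+|\sin\theta|^2=\cosh(2\operatorname{Im}\theta)$, we have $\cos^2\theta\in E_\beta$ exactly when $|\operatorname{Im}\theta|<h/2$. Define

$$\varphi(\cos^2\theta)=-r\operatorname{sn}^2(2K\theta/\pi).$$

The right-hand side is even, $\pi$-periodic, and analytic for $|\operatorname{Im}\theta|<h$. Hence $\varphi$ is well defined and analytic near $\bar E_\beta$.

The identity $|\operatorname{sn}(t+iK'/2)|=r^{-1/2}$, for real $t$, gives $|\varphi|=1$ on the boundary. The only zero of $\varphi$ in $E_\beta$ is a simple zero at $1$. By the argument principle, $\varphi$ maps $E_\beta$ conformally onto $\mathbb D$. Its inverse extends across the circle by reflection, because the ellipse is an analytic curve. The formula shows that $\varphi$ is real on $[0,1]$, hence on the real axis, and that $\varphi(0)=-r<\varphi(1)$.

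For (5), write $\operatorname{sn}=\sin\operatorname{am}$. The amplitude $\operatorname{am}$ is concave on $[0,K]$, because its derivative $\operatorname{dn}$ decreases there. So $\theta\le\operatorname{am}(2K\theta/\pi)\le\pi/2$ for $\theta\in[0,\pi/2]$. With $x=r\operatorname{sn}^2(2K\theta/\pi)$, we get $p_0(-x)=1-\sin^2\theta\ge1-x/r$. □

We first prove the condition number bound. The analytic family $X^zUX^{-z}$ is a standard device of complex interpolation (cf. Stein [13]).

**Proof of Theorem 2.1(a).** Take $X,U,W$ from Lemma 2.1. For a real unit vector $v$, define

$$u(z)=v'X^zUX^{-z}v,\qquad w(z)=v'X^zWX^{-z}v,\qquad p(z)=\beta u(z)w(z).$$

These functions are entire, real on the real axis, and bounded on the strip $|\operatorname{Re}z|\le1/2$. Transposition shows that they are even. From $\Delta(U,W)\succeq0$ we obtain $p(0)\ge1$.

Let $z=1/2+iy$ with $y$ real. The vector $v_y=X^{-iy}v$ has norm one, and

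$$u(z)=v_y^*U_+v_y,\qquad w(z)=v_y^*W_+v_y.$$

So $\Gamma(u(z),w(z))$ is a compression of $\Gamma(U_+,W_+)$ and is positive semidefinite. Lemma 2.2 gives

$$|w(z)|\le1,\qquad |p(z)|+|p(z)-1|\le\beta. \tag{6}$$

By evenness, (6) holds on both edges of the strip. It then holds throughout the strip, by the maximum principle for bounded subharmonic functions.

We claim that

$$p(t)\ge1-t^2/s^2,\qquad 0\le t<s. \tag{7}$$

This is clear if $p$ is constant. Otherwise $p$ maps the open strip into $E_\beta$. The odd function $\tan(\pi z/2)$ maps the open strip conformally onto $\mathbb D$, and $p$ is even. Therefore

$$\varphi(p(z))=\Psi\big(-\tan^2(\pi z/2)\big)$$

for an analytic function $\Psi:\mathbb D\to\mathbb D$ that is real on $(-1,0]$ and has $\Psi(0)\ge0$. If $0<x<1$ and $\Psi(-x)<0$, the Schwarz–Pick lemma gives

$$x\ge\frac{\Psi(0)+|\Psi(-x)|}{1+\Psi(0)|\Psi(-x)|}\ge|\Psi(-x)|.$$

Thus $\Psi(-x)\ge-x$ in all cases. Using (5), the relation $r=\tan^2(\pi s/2)$, and the convexity of the tangent, we obtain

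$$p(t)\ge p_0\big(-\tan^2(\pi t/2)\big)\ge1-\frac{\tan^2(\pi t/2)}{\tan^2(\pi s/2)}\ge1-\frac{t^2}{s^2},$$

which is (7).

By (6) and (7), every real unit vector $v$ satisfies

$$\|X^tUX^{-t}v\|\ge|u(t)|\ge c(1-t^2/s^2).$$

Since $U_+^{-1}=X^{1/2-t}(X^tUX^{-t})^{-1}X^{t-1/2}$, it follows that

$$\mathscr B\le\frac{\beta\,\kappa^{1/2-t}}{1-t^2/s^2},\qquad 0\le t<s.$$

Put $\ell=s\ln\kappa$ and $t=s\ell/(1+\ell)$. Then $\kappa^{s-t}\le e$, and

$$\frac1{1-t^2/s^2}=\frac{(1+\ell)^2}{1+2\ell}\le1+\frac\ell2\le1+\frac{\ln\kappa}4.$$

The stated bound follows. □

For the dimension bound we use the theorem of Crouzeix and Palencia [3]: if $f$ is analytic near the numerical range of a square matrix $Y$, then $\|f(Y)\|$ is at most $1+\sqrt2$ times the maximum of $|f|$ on that range. (The recent improvement of the constant to 2, for which see Lorist and Schwenninger [7], would replace 10 by 8 in our theorem.) Bounding an inverse through a Blaschke product that annihilates the matrix is a known technique; see Nikolski [10].

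**Proof of Theorem 2.2(a).** With $X,U,W$ as in Lemma 2.1, let $Y=\beta U_+W_+$. By Lemma 2.2, the numerical range of $Y$ lies in $\bar E_\beta$, and

$$\mathscr B=\|\beta W_+Y^{-1}\|\le\beta\|Y^{-1}\|.$$

The matrix $Y$ is similar to $\beta U^{1/2}WU^{1/2}$, and $\Delta(U,W)\succeq0$ means that $W\succeq cU^{-1}$. So the eigenvalues $t_1,\dots,t_k$ of $Y$ are real and at least 1.

Take $\beta_1>\beta$, with corresponding map $\varphi_1$ and modulus $r_1$. Then $\zeta_j=\varphi_1(t_j)\in[0,1)$. The function

$$\Omega(p)=\prod_{j=1}^k\frac{\varphi_1(p)-\zeta_j}{1-\zeta_j\varphi_1(p)}$$

has modulus one on $\partial E_{\beta_1}$. It satisfies $\Omega(Y)=0$ by the Cayley–Hamilton theorem, and

$$|\Omega(0)|=\prod_{j=1}^k\frac{r_1+\zeta_j}{1+r_1\zeta_j}\ge r_1^k.$$

Hence $f(p)=(1-\Omega(p)/\Omega(0))/p$ is analytic near $\bar E_{\beta_1}$, and $f(Y)=Y^{-1}$. On $\partial E_{\beta_1}$ we have $|p|\ge(\beta_1-1)/2$. The maximum principle and the theorem of [3] now give

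$$\|Y^{-1}\|\le(1+\sqrt2)\,\frac{2(1+r_1^{-k})}{\beta_1-1}\le\frac{10\,r_1^{-k}}{\beta_1-1}.$$

Letting $\beta_1\downarrow\beta$ finishes the proof. □

### 2.2. Proofs of the lower bounds.

We first show that Lemma 2.1 has a converse. We then find scalar functions for which the preceding estimates are tight, and we turn them into matrices. The converse uses Krein's extension of a partially defined positive operator [6], which we write out.

**Lemma 2.4.** *Let $X\succ0$, $U$, and $W$ be real symmetric $k\times k$ matrices with $\Gamma(U_+,W_+)\succ0$ and $\Delta(U,W)\succeq\epsilon I$, where $\epsilon>0$. Then there is a symmetric problem with $n=3k$ and $\Xi=I$ such that*

$$\tilde{\mathscr B}=\beta,\qquad \mathscr B=\|U_+^{-1}\|,\qquad \kappa\le1+16\beta\kappa_X/\epsilon^2.$$

*Proof.* Scale $X$ so that its eigenvalues lie in $[1/\kappa_X,1]$; this does not change $U_+$ or $W_+$. Write $\Gamma(U_+,W_+)^{1/2}=[V_0,V_1,V_2]$, where each block has $k$ orthonormal columns. On the range of $V=[V_0,V_1]$, define

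$$L_0(V_0y_0+V_1y_1)=V_1X^{-1}y_0+\beta V_2X^{-1}y_1.$$

Associate with $x=V_0y_0+V_1y_1$ the vector $\eta=(X^{-1/2}y_0,\sqrt\beta X^{-1/2}y_1)$, and similarly $\hat\eta$ with $\hat x$. Substituting $V_0'V_1=U_+'$, $V_0'V_2=cI$, and $V_1'V_2=W_+'$ gives

$$\hat x'L_0x=\hat\eta'\Delta(U,W)\eta.$$

The triangle inequality gives $\|x\|^2\le2\|\eta\|^2$ and $\|L_0x\|^2\le2\beta\kappa_X\|\eta\|^2$.

Let $\mu=\epsilon/4$ and $H_0=L_0-\mu I$. Then $x'H_0x\ge\epsilon\|\eta\|^2/2$, and consequently

$$\|H_0x\|^2\le\|L_0x\|^2\le(4\beta\kappa_X/\epsilon)\,x'H_0x. \tag{8}$$

Put $F=H_0V$. The matrix $V'F$ is symmetric positive definite. Hence $H=F(V'F)^{-1}F'$ is symmetric positive semidefinite and satisfies $HV=F$. By (8),

$$\|H\|=\|F(V'F)^{-1/2}\|^2\le4\beta\kappa_X/\epsilon.$$

So $L=H+\mu I$ extends $L_0$, is positive definite, and obeys the bound on $\kappa$.

Let $A=I-L$, and let $S$ be the range of $\Phi=V_0X$. Then $L\Phi=V_1$ and $L^2\Phi=\beta V_2X^{-1}$, so

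$$M_0=X^2,\qquad M_1=U_+X,\qquad M_2=I,\qquad M_4=\beta^2X^{-2}.$$

Equation (4) gives the two ratios. □

Next we factor the conformal map $p_0$. Its only zero in $\bar{\mathbb D}$ is a simple zero at $-r$. Define

$$m(\zeta)=\frac{\zeta+r}{1+r\zeta},\qquad w_0=\sqrt{c\,p_0/m},\qquad u_0=mw_0,$$

with the square root positive on $[-1,1]$. These functions are analytic near $\bar{\mathbb D}$ and have real Taylor coefficients.

On the unit circle, $|u_0|=|w_0|$ and $\beta u_0w_0=p_0\in\bar E_\beta$. So $\Gamma(u_0,w_0)\succeq0$ there, by Lemma 2.2. The same holds in $\mathbb D$, because the entries of this matrix are harmonic. On $[0,1]$, both functions are positive and $p_0\ge1$, so $\Delta(u_0,w_0)\succeq0$. Also, $|p_0|\le(\beta+1)/2$, and the maximum principle gives

$$|w_0|^2\le\nu\ \text{ on }\bar{\mathbb D},\qquad\text{where }\nu=(1+c)/2<1. \tag{9}$$

To make the matrix inequalities strict, put

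$$u_\delta=(1-\delta)u_0+\delta\nu,\qquad w_\delta=(1-\delta)w_0+\delta\nu,\qquad 0<\delta<1.$$

Since $c<\nu^2<(1+c)/2$, both $\Gamma(\nu,\nu)$ and $\Delta(\nu,\nu)$ are positive definite. Hence there is $\epsilon_0>0$, depending only on $\beta$, such that

$$\Gamma(u_\delta,w_\delta)\succeq\delta\epsilon_0I\ \text{ on }\bar{\mathbb D},\qquad \Delta(u_\delta,w_\delta)\succeq\delta\epsilon_0I\ \text{ on }[0,1]. \tag{10}$$

In particular, $|u_\delta|,|w_\delta|\le1$ on $\bar{\mathbb D}$, and $u_\delta\ge c$ on $[0,1]$.

For a function $g$ on the unit circle with Fourier coefficients $g_j$, let $T_k(g)=(g_{i-j})_{0\le i,j<k}$. This Toeplitz matrix is the compression of multiplication by $g$ to the polynomials of degree less than $k$. Therefore a pointwise bound $\Gamma(g,\tilde g)\succeq\epsilon I$ implies $\Gamma(T_k(g),T_k(\tilde g))\succeq\epsilon I$, and likewise for $\Delta$.

**Proof of Theorem 2.2(b).** Let $J$ be the $k\times k$ lower shift matrix. Then $T_k(m)=(J+rI)(I+rJ)^{-1}$ has determinant $r^k$, and

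$$I-T_k(m)'T_k(m)=(1-r^2)(I+rJ')^{-1}(I-J'J)(I+rJ)^{-1}$$

has rank one. So the singular values of $T_k(m)$ are $1,\dots,1,r^k$. Because the symbols are analytic, $T_k(u_0)=T_k(m)T_k(w_0)$. Together with (9), this gives

$$\|T_k(u_0)^{-1}\|\ge r^{-k}/\sqrt\nu>r^{-k}.$$

Fix $\delta>0$ so small that $\|T_k(u_\delta)^{-1}\|>r^{-k}$.

Let $\hat u_j,\hat w_j$ be the Taylor coefficients of $u_\delta,w_\delta$. For $N>1$, set

$$X=\mathrm{diag}(1,N^2,\dots,N^{2k-2}),\qquad U_{ij}=\hat u_{|i-j|}N^{-|i-j|},\qquad W_{ij}=\hat w_{|i-j|}N^{-|i-j|}.$$

As $N\to\infty$,

$$U\to u_\delta(0)I,\qquad W\to w_\delta(0)I,\qquad U_+\to T_k(u_\delta),\qquad W_+\to T_k(w_\delta).$$

By (10), Lemma 2.4 applies for large $N$, and it yields a problem with $\tilde{\mathscr B}=\beta$ and $\mathscr B>r^{-k}$. □

That construction uses widely separated scales and makes no attempt to keep $\kappa$ small. For Theorem 2.1(b) we use closely spaced scales. The last step of the proof is a quantitative instance of the known exponential ill-conditioning of Toeplitz matrices whose symbols wind around zero (Reichel and Trefethen [11]).

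**Proof of Theorem 2.1(b).** Let $k$ be large, $\delta=k^{-1/2}$, $N=e^\delta$, and $a=a(\beta)$. Constants $C_j$ depend only on $\beta$.

*The problem.* The function

$$\chi(z)=\frac{\sinh(\delta z)}{2\sinh(\delta/2)}$$

maps the strip $|\operatorname{Re}z|\le1/2$ into itself and the imaginary axis into itself. It changes sign under $z\mapsto-z$ and under $z\mapsto z+i\pi/\delta$. Hence

$$Z(\omega)=-\tan^2\big(\pi\chi(z)/2\big),\qquad \omega=e^{2\delta z},$$

is well defined and analytic near the annulus $1/N\le|\omega|\le N$. On the annulus, $|Z|\le1$ and $Z(1/\omega)=Z(\omega)$. On the unit circle, $0\le Z<1$.

Let $g=u_\delta\circ Z$ and $\tilde g=w_\delta\circ Z$. Their Fourier coefficients are real and even. Set

$$X=\mathrm{diag}(1,N^2,\dots,N^{2k-2}),\qquad U=T_k(g),\qquad W=T_k(\tilde g).$$

Then $U_+$ and $W_+$ are the Toeplitz matrices with symbols $g(N\omega)$ and $\tilde g(N\omega)$. By (10), Lemma 2.4 applies with $\epsilon=\delta\epsilon_0$. It yields a problem with

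$$\tilde{\mathscr B}=\beta,\qquad \mathscr B=\|U_+^{-1}\|,\qquad \kappa\le C_1ke^{2\sqrt k}. \tag{11}$$

*A zero of the symbol.* The expression $u_\delta(-\tan^2(\pi\chi(z)/2))$ is real analytic in $(z,\delta)$ near $(s,0)$, with $\chi(z)=z$ at $\delta=0$. For $\delta=0$ it has a simple zero at $z=s$. By the implicit function theorem, it has a real zero $z_\delta=s+O(\delta)$.

Thus $g$ vanishes at $\omega_0=e^{2\delta z_\delta}\in(1,N)$. With $\rho=\omega_0/N$, as $k\to\infty$ we have

$$\rho^k=e^{-2a\sqrt k+O(1)},\qquad \frac{1-\rho^2}{\omega_0^2-1}\to\frac as. \tag{12}$$

*An approximate null vector.* On the unit circle, $c\le g\le1$. So $\ln g=\sum_j\ell_j\omega^j$, where the coefficients $\ell_j=\ell_{-j}$ are real and decay geometrically. The Szegő function

$$D(\omega)=\exp\Big(\ell_0/2+\sum_{j\ge1}\ell_j\omega^j\Big)$$

is analytic near $\bar{\mathbb D}$. It satisfies $\sqrt c\le|D|\le1$ on $\bar{\mathbb D}$, and $g(\omega)=D(\omega)D(1/\omega)$ near the circle. The formula $D(\omega)=g(\omega)/D(1/\omega)$ continues it analytically to $|\omega|\le N$, with $D(\omega_0)=0$.

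Consider

$$f(\omega)=\frac1{(1-\rho\omega)D(\omega/N)}.$$

Split its Taylor series as $f=f_1+f_2$, where $f_1$ contains the terms of degree less than $k$. We identify functions with their coefficient sequences, so their norms are $L^2$ norms on the circle. The symbol of $U_+'$ is $g(N/\omega)$, which has modulus at most one, and

$$g(N/\omega)f(\omega)=\frac{D(N/\omega)}{1-\rho\omega}.$$

The right-hand side is analytic for $|\omega|\ge1$, since $D(N\rho)=0$, and it vanishes at infinity. It therefore has no Fourier coefficients of nonnegative index. It follows that

$$\|U_+'f_1\|\le\|f_2\|. \tag{13}$$

Since $|D|\le1$ on $\bar{\mathbb D}$, we have $\|f\|\ge(1-\rho^2)^{-1/2}$. To bound $f_2$, write

$$f(\omega)=\frac1{D(1/\omega_0)(1-\rho\omega)}+R(\omega/N),\qquad R(\omega)=\frac{1/D(\omega)-1/D(1/\omega_0)}{1-\omega_0\omega}.$$

The function $R$ is analytic near $\bar{\mathbb D}$, and $\|R\|\le2\sqrt\beta\,(\omega_0^2-1)^{-1/2}$. Using $1/N<\rho$ and (12), we obtain

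$$\|f_2\|\le\frac{\sqrt\beta\,\rho^k}{\sqrt{1-\rho^2}}+\frac{2\sqrt\beta\,N^{-k}}{\sqrt{\omega_0^2-1}}\le C_2e^{-2a\sqrt k}\|f\|.$$

For large $k$ this implies $\|f_1\|\ge\|f\|/2$, and (13) gives $\mathscr B\ge e^{2a\sqrt k}/(2C_2)$.

Given a large $\bar\kappa$, choose the largest $k$ with $C_1ke^{2\sqrt k}\le\bar\kappa$. Then $\kappa\le\bar\kappa$ by (11), and $e^{2\sqrt k}\ge\bar\kappa/(C_3\ln^2\bar\kappa)$. Since $2a<1$, the theorem follows. □

## 3. Related results.

The ratios $\mathscr B$ and $\tilde{\mathscr B}$ are the largest singular values of $Q_1$ and $Q_2$ in the $\xi$ inner product. If we instead compare the geometric means of the nonzero singular values, the projected equation never loses.

**Proposition 3.1.** *In a symmetric problem, the product of the $k$ nonzero singular values of $Q_1$ is at most the corresponding product for $Q_2$. In particular, $\mathscr B\le\tilde{\mathscr B}^k$.*

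*Proof.* Let $d_j=\det M_j$. By the derivation of (4), the product for $Q_j$ is $\sqrt{d_0d_{2j}}/d_j$. Diagonalizing $L$ and applying the Cauchy–Binet formula gives $d_j=\sum_i c_it_i^j$ with $c_i\ge0$ and $t_i>0$. Hölder's inequality gives $d_2^3\le d_1^2d_4$, which is the first assertion. The second follows because the nonzero singular values of a projection are at least 1. □

**Remark 3.1.** If $\tilde{\mathscr B}\le\beta$ and $t>1$, at most $k\ln\beta/\ln t$ singular values of $Q_1$ can be at least $t$. So the amplification $\gamma(\beta)^k$ in Theorem 2.2(b) occurs in a number of singular directions that is bounded independently of $k$.

The next two examples explain why we bound $\mathscr B$ by $\tilde{\mathscr B}$ rather than the reverse, and why we assume symmetry.

**Example 3.1.** Let $\Xi=I$ and $L=\mathrm{diag}(1,\kappa)$, and let $S$ be spanned by $(1,t/\kappa)'$, where $t>0$. Then $M_j=1+t^2\kappa^{j-2}$, and (4) gives

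$$\mathscr B\le\sqrt{1+t^2},\qquad \tilde{\mathscr B}\ge\frac{t\kappa}{1+t^2}.$$

Thus a condition $\mathscr B\le\beta$ with $\beta>1$ does not lower the exponent in the second bound of (2).

**Example 3.2.** Let $P$ be the cyclic shift on $n\ge5$ states, with uniform $\xi$. Let $A=\alpha P$ with $\alpha=\cos(2\pi/n)$, and let $S$ be spanned by the vector $\phi$ with entries $\cos(2\pi j/n)$. Then $L'L\phi=(1-\alpha^2)\phi$, so $\tilde x=\Pi x^*$ and $\tilde{\mathscr B}=1$. On the other hand,

$$\mathscr B=\frac{\|\phi\|\,\|L'\phi\|}{\phi'L\phi}=\frac1{\sqrt{1-\alpha^2}},$$

which tends to infinity with $n$.

## 4. Application to MDP.

Consider discounted policy evaluation, with $A=\alpha P$ and $\xi$ the invariant distribution of an irreducible chain. The standard contraction bound is $\mathscr B\le(1-\alpha^2)^{-1/2}$ (Tsitsiklis and Van Roy [15]; see also [18, Equation (4)]). Example 3.2 attains it although the Bellman residual method is optimal. For reversible chains, a bound on the Bellman residual method does improve the exponent.

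**Proposition 4.1.** *Fix $\beta>1$. Let $\mathscr W(\alpha,\beta)$ be the supremum of the TD(0) ratio $\mathscr B$ over all finite irreducible reversible chains and all subspaces with $\tilde{\mathscr B}\le\beta$. Put $\tau=1/(1-\alpha)$. There is a constant $C$, depending only on $\beta$, such that for all $\alpha$ sufficiently close to 1,*

$$\frac{\tau^{a(\beta)}}{C\ln\tau}\le\mathscr W(\alpha,\beta)\le C\,\tau^{a(\beta)}\ln\tau.$$

*Moreover, for every $k$ there are a discount factor, a chain on $3k+1$ states, and a $k$-dimensional subspace with $\tilde{\mathscr B}=\beta$ and $\mathscr B\ge\gamma(\beta)^k$. In both lower bounds, $P$ can be taken symmetric with positive entries.*

*Proof.* For a reversible chain, the problem is symmetric and $\kappa\le(1+\alpha)/(1-\alpha)\le2\tau$. The upper bound follows from Theorem 2.1(a).

For the lower bounds, it suffices to realize any symmetric problem with $\kappa\le\tau/2$ by such a chain on $n+1$ states. Scaling $L$ changes neither ratio, so we may assume that its eigenvalues satisfy $1-\alpha<\ell_1\le\dots\le\ell_n=1$. Put

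$$\mu_0=1,\qquad \mu_j=(1-\ell_j)/\alpha\quad(1\le j\le n),\qquad \mu_{n+1}=0.$$

For $0\le j\le n$, let $P_j$ act on $\Re^{n+1}$ by keeping the first $j$ entries and replacing the others by their mean. These stochastic matrices are orthogonal projections on nested subspaces of dimensions $j+1$. Hence

$$P=\sum_{j=0}^n(\mu_j-\mu_{j+1})P_j$$

is symmetric and stochastic, with eigenvalues $\mu_0,\dots,\mu_n$. Its entries are positive because $\mu_1<1$.

On the orthogonal complement of the constant vectors, $I-\alpha P$ is isometrically equivalent to $L$. Transferring $S$ by this isometry preserves all the matrices $M_j$, and so it preserves both ratios. Now apply Theorem 2.1(b) with $\bar\kappa=\tau/2$, and Theorem 2.2(b) with $\alpha$ sufficiently close to 1. □

**Remark 4.1.** In these examples, a worst-case cost vector for TD(0) satisfies $\|x^*-\bar x\|_\xi\ge(\mathscr B/\beta)\|x^*-\tilde x\|_\xi$. The gap is therefore also a gap between the errors of the two methods on a single policy evaluation problem.

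## 5. Conclusion.

For symmetric positive definite problems, a bound $\beta$ on the least squares amplification ratio limits the growth of the projected equation's ratio but does not make it bounded. The exact exponent in the condition number is $a(\beta)$, and the exact growth factor per dimension of the subspace is $\gamma(\beta)$. Both are determined by the conformal distance between the foci of an ellipse of eccentricity $1/\beta$, and both are attained by reversible Markov chains with their invariant weights.

These results compare worst cases over the right-hand side, and they do not say which method is better for a given $b$. We have not determined whether the logarithmic factors in Theorem 2.1 can be removed.

## References

[1] Amortila, P., N. Jiang, C. Szepesvári. 2023. The optimal approximation factors in misspecified off-policy value function estimation. *Proc. 40th Internat. Conf. Machine Learn.*

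[2] Carstensen, C. 2025. A note on the quasi-best approximation constant. *Comput. Methods Appl. Math.*, doi:10.1515/cmam-2025-2025.

[3] Crouzeix, M., C. Palencia. 2017. The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM J. Matrix Anal. Appl.* **38**(2) 649–655.

[4] Cullum, J., A. Greenbaum. 1996. Relations between Galerkin and norm-minimizing iterative methods for solving linear systems. *SIAM J. Matrix Anal. Appl.* **17**(2) 223–247.

[5] Horn, R. A., C. R. Johnson. 1985. *Matrix Analysis*. Cambridge University Press, Cambridge, UK.

[6] Krein, M. G. 1947. The theory of self-adjoint extensions of semi-bounded Hermitian transformations and its applications. I. *Mat. Sbornik* **20** 431–495.

[7] Lorist, E., F. Schwenninger. 2026. A solution to Crouzeix's conjecture. arXiv:2608.03841.

[8] Mou, W., A. Pananjady, M. J. Wainwright. 2020. Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299.

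[9] Nehari, Z. 1952. *Conformal Mapping*. McGraw-Hill, New York.

[10] Nikolski, N. K. 2006. Condition numbers of large matrices and analytic capacities. *St. Petersburg Math. J.* **17**(4) 641–682.

[11] Reichel, L., L. N. Trefethen. 1992. Eigenvalues and pseudo-eigenvalues of Toeplitz matrices. *Linear Algebra Appl.* **162–164** 153–185.

[12] Scherrer, B. 2010. Should one compute the temporal difference fix point or minimize the Bellman residual? The unified oblique projection view. *Proc. 27th Internat. Conf. Machine Learn.* arXiv:1011.4362.

[13] Stein, E. M. 1956. Interpolation of linear operators. *Trans. Amer. Math. Soc.* **83** 482–492.

[14] Szyld, D. B. 2006. The many proofs of an identity on the norm of oblique projections. *Numer. Algorithms* **42**(3–4) 309–323.

[15] Tsitsiklis, J. N., B. Van Roy. 1999. Average cost temporal-difference learning. *Automatica* **35**(11) 1799–1808.

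[16] Whittaker, E. T., G. N. Watson. 1927. *A Course of Modern Analysis*, 4th ed. Cambridge University Press, Cambridge, UK.

[17] Xu, J., L. Zikatanov. 2003. Some observations on Babuška and Brezzi theories. *Numer. Math.* **94** 195–202.

[18] Yu, H., D. P. Bertsekas. 2010. Error bounds for approximations from projected linear equations. *Math. Oper. Res.* **35**(2) 306–329.
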